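# ONE NORM FOR ALL ROUNDS: A SHORT PROOF OF FAST, UNIFORM COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert, Strauss, Tropp, and Vershynin proved that one short linear sketch allows every signal to be approximated quickly, with an $\ell_2$ error controlled by the $\ell_1$ norm of its tail. This paper gives a short, self-contained proof of their theorem, using a simpler matrix and a simpler algorithm. For real signals of length $d$, sparsity $m$, and accuracy $\varepsilon\in(0,1)$, we obtain four guarantees:

1. With probability at least 0.99, a single random 0–1 matrix serves all signals.
2. The sketch and the working space, including the stored matrix, have size $(m/\varepsilon^2)\operatorname{polylog}(d/\varepsilon)$.
3. Recovery takes time $(m^2/\varepsilon^4)\operatorname{polylog}(d/\varepsilon)$, counting real additions and comparisons at unit cost.
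4. The output has $O(m/\varepsilon^2)$ terms, and its $\ell_2$ error is at most $\varepsilon/\sqrt m$ times the best $m$-term $\ell_1$ error.

The proof consists of one union bound and three elementary lemmas. With fast polynomial evaluation, the running time improves to $(m^{3/2}/\varepsilon^3)\operatorname{polylog}(d/\varepsilon)$.

*Key words and phrases.* Compressed sensing, hashing, sketching, sparse approximation, sublinear algorithms.

## 1. Introduction

Many long signals are well described by a few of their components. Compressed Sensing exploits this fact during acquisition: a signal $f\in\mathbb R^d$ is recorded only through a short sketch $v=\Psi f$, and an algorithm later extracts a sparse approximation from $v$. When $d$ is very large, the algorithm cannot afford to examine every position, or even to store $\Psi$ entry by entry.

### 1.1. Desiderata

Write $f_m$ for the signal that keeps the $m$ entries of $f$ of largest magnitude and is zero elsewhere, with ties broken by position. We call $f-f_m$ the *tail*. One would like a scheme in which

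1. the same matrix works for every signal;
2. the number of measurements is $m\operatorname{polylog}(d)$;
3. the recovery time is polynomial in $m$ and $\log d$; and
4. the $\ell_2$ error is of order $\|f-f_m\|_1/\sqrt m$.

Gilbert, Strauss, Tropp, and Vershynin [GSTV07] met all four demands with an algorithm called HHS Pursuit. Their argument is long. Our purpose is to show that hashing and medians suffice.

### 1.2. Our results

We charge unit cost for storing, adding, subtracting, or comparing real numbers, and for operations on words of $O(\log(d/\varepsilon))$ bits. A sparse vector is represented by the list of its nonzero entries. Section 2 defines the matrix $\Psi$, and Section 3 defines the algorithm, which we call Median Pursuit.

**Theorem 1.** *Let $d\ge2$, $1\le m\le d$, and $\varepsilon\in(0,1)$. With probability at least 0.99, the following holds simultaneously for all $f\in\mathbb R^d$. From $m$, $\varepsilon$, the stored description of $\Psi$, and the sketch $\Psi f$, Median Pursuit computes a vector $\widehat f$ with $O(m/\varepsilon^2)$ nonzero entries such that*

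$$\|f-\widehat f\|_2\le\frac{\varepsilon}{\sqrt m}\,\|f-f_m\|_1. \tag{1.1}$$

*The matrix has $O\big((m/\varepsilon^2)\log^3(2m/\varepsilon)\log^3 d\big)$ rows. The running time is $(m^2/\varepsilon^4)\operatorname{polylog}(d/\varepsilon)$, and the working space, including the description of $\Psi$, is $(m/\varepsilon^2)\operatorname{polylog}(d/\varepsilon)$.*

These are all the guarantees of [GSTV07, Theorem 1]. We obtain them by replacing the matrix and the algorithm, so we make no assertion about HHS Pursuit itself. The algorithm needs no estimate of the tail or of the dynamic range of the signal, and it recovers $m$-sparse signals exactly. The two $m$-term corollaries in [GSTV07] are deduced there from (1.1) alone, so they apply to our output as well.

The proof of Theorem 1 uses no outside result. One standard fact about polynomials yields a faster implementation.

**Corollary 2.** *In the setting of Theorem 1, the same output can be computed in time $(m^{3/2}/\varepsilon^3)\operatorname{polylog}(d/\varepsilon)$, within the same space bound.*

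### 1.3. The idea

Fix $K$ of order $m/\varepsilon^2$, and measure errors in the norm

$$\|x\|_*=\max\big\{\|x\|_1,\ \sqrt K\,\|x\|_2\big\}.$$

We ignore logarithmic factors in this overview. Suppose that the residual consists of about $k\le K$ arbitrary entries plus a remainder of norm $\tau$. With $K$ measurements, we can hash it $\sqrt{K/k}$ times into $\sqrt{kK}$ buckets. Medians then estimate all but a few entries to within $\tau/\sqrt{kK}$. A vector with $k$ entries of this size has $\ell_1$ norm at most $\tau$ and $\ell_2$ norm $\tau/\sqrt K$, *whatever the value of $k$*.

After we restore the logarithms, subtracting the largest estimates divides the number of arbitrary entries by four and barely increases $\tau$. When no arbitrary entries are left, we have (1.1).

### 1.4. Related work

The proof in [GSTV07] locates entries with a two-layer hashing matrix. Its analysis uses a decomposition into bands and a tail bound for occupancy problems. Values are then estimated by iterative least squares, which requires the restricted isometry theorem for random Fourier rows [RV06]. A separate algorithm, Chaining Pursuit [GSTV06], removes the dependence on the dynamic range. None of these steps is needed here.

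We know of no other proof that meets all four desiderata. The expander-based version of HHS in [BGIKS08] treats the $\ell_p$ error for $p=1+1/\log d$. The uniform sublinear algorithms of [PS12, GLPS17] bound the $\ell_1$ error, and the comparison table in [GLPS17] lists only HHS as a sublinear algorithm for (1.1).

Most of our ingredients are borrowed.

- **The loop.** Bit tests, medians, and rounds of geometrically decreasing sparsity all appear in Chaining Pursuit [GSTV06], whose guarantee is an $\ell_1$ bound with a factor $\log m$. That paper also hashes with polynomials and evaluates them in batches. Median estimates from hash tables go back to [CCF02].
- **The analysis of one round.** Each round is a *weak system* in the sense of Porat and Strauss [PS12]. Lemma 3 is the usual probabilistic construction of an expander. Lemmas 4 and 5 are versions of the estimation and displacement arguments in [PS12, GLPS17].
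- **The dimensions.** The balance between buckets and trials matches that of the isolation blocks in [GSTV07], up to logarithms. A norm similar to $\|\cdot\|_*$ appears in Lemma 29 of that paper. Li and Nakos [LN18] also decline to shrink the number of rows geometrically from round to round. They obtain an $\ell_\infty$ bound with quadratically many rows.

Our contribution is the observation that this loop, analyzed in the norm $\|\cdot\|_*$, already gives (1.1). We also shorten the estimation argument by using a greedy choice of a set in place of the usual decomposition of the tail into blocks.

### 1.5. Roadmap

Sections 2 and 3 present the matrix and the algorithm, together with their costs. Section 4 derives the error bound from three lemmas. Appendices A, B, and C prove these lemmas.

## 2. The Measurements

We may assume that $d=2^b$. Otherwise, pad the signal with zeros and discard the extra positions from the output. Positions are identified with $b$-bit strings. We write $x(i)$ for the $i$th entry of $x$, and $x|_A$ for the vector that equals $x$ on the set $A$ and vanishes elsewhere.

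### 2.1. Levels

Let $K$ be the least power of four with $K\ge 8m/\varepsilon^2$. The matrix $\Psi$ is a stack of blocks $\Psi^{(k)}$, one for each *level* $k=K,K/4,\dots,4,1$. The number of levels is $J=1+\log_4K$.

Put $\lambda=25b$, and let $Q$ be the least power of two with $Q\ge80\lambda J$. Level $k$ uses $R$ *trials* with $B$ *buckets* each, where

$$R=Q\sqrt{K/k},\qquad B=8kR. \tag{2.1}$$

Both numbers are powers of two, and $R\ge8\lambda$. We suppress their dependence on $k$.

### 2.2. The hash functions

Let $\mathbb F$ be the field with $\max\{d,8QK\}$ elements, represented as bit strings. Regard the positions as distinct elements of $\mathbb F$, and note that $B\le|\mathbb F|$.

For each level $k$ and each trial $t=1,\dots,R$, independently choose a uniformly random polynomial over $\mathbb F$ of degree less than $6k$. Let $h_t(i)$ be the first $\log_2B$ bits of its value at $i$. By interpolation, the buckets $h_t(i)$ of any $6k$ or fewer distinct positions are independent and uniform.

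### 2.3. The bit tests

For each trial $t$, bucket $u$, bit index $\ell\in\{1,\dots,b\}$, and value $c\in\{0,1\}$, the block $\Psi^{(k)}$ has one row. Applied to a signal $x$, this row computes

$$s_{t,u}(\ell,c)=\sum\big\{x(i):\ h_t(i)=u,\ \text{bit $\ell$ of $i$ equals } c\big\}.$$

### 2.4. Storage costs

Since $RB=8Q^2K$ at every level, $\Psi$ has

$$16\,bJQ^2K=O(KJ^3b^3)$$

rows, as claimed in Theorem 1. Its description consists of one irreducible polynomial that defines $\mathbb F$ and $\sum_k6kR\le12QK$ coefficients. A field element occupies $O(\log(d/\varepsilon))$ bits, and a field operation takes $\operatorname{polylog}(d/\varepsilon)$ time.

## 3. The Algorithm

The algorithm visits each level once. Given $\Psi^{(k)}x$, it forms an estimate $y$ of $x$ as follows.

The *nominee* of bucket $u$ in trial $t$ is the position whose $\ell$th bit is one exactly when $|s_{t,u}(\ell,1)|>|s_{t,u}(\ell,0)|$. The *total* of the bucket is $s_{t,u}(1,0)+s_{t,u}(1,1)$. Define

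$$y^t(i)=\begin{cases}\text{the total of bucket }h_t(i),&\text{if $i$ is the nominee of that bucket},\\ 0,&\text{otherwise},\end{cases}$$

and let

$$y(i)=\operatorname{median}\big\{y^1(i),\dots,y^R(i)\big\}. \tag{3.1}$$

Here the median is the $(R/2)$th smallest value. If more than half of the values lie in an interval, so does the median.

```
Algorithm: Median Pursuit

Inputs:  m, ε, the description of Ψ, the sketch Ψf
Output:  A sparse approximation a of f

Set a = 0
For k = K, K/4, ..., 4, 1 {
    Form Ψ^(k) x = Ψ^(k) f − Ψ^(k) a, the sketch of the residual x = f − a
    Compute the estimate y of x defined in (3.1)
    Add the 5k entries of y of largest magnitude to a
}
Return a
```

FIGURE 1. Pseudocode for Median Pursuit

The approximation $a$ always has at most $\sum_k5k<7K=O(m/\varepsilon^2)$ nonzero entries.

### 3.1. Implementation

In each trial, we evaluate $h_t$ on the support of $a$ and subtract each entry of $a$ from the $b$ measurements that contain it. Next we compute the $B$ nominees. We evaluate $h_t$ on them and discard any nominee that does not belong to the bucket that named it. The surviving nominees and their totals form a list that describes $y^t$.

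To take medians, sort the at most $RB$ listed pairs by position and then by value. A position listed $n$ times has $R-n$ further values equal to zero, so its median can be read from the sorted list. An unlisted position has median zero. One more sort finds the largest entries of $y$.

### 3.2. Resource requirements

Level $k$ makes $O(R(K+B))$ hash evaluations. Its other work is $R(K+B)\operatorname{polylog}(d/\varepsilon)$. By (2.1),

$$R(K+B)\le QK^{3/2}+8Q^2K,\qquad kR(K+B)\le 9Q^2K^2.$$

Horner's rule uses $O(k)$ field operations per evaluation. Since $Q$ and $J$ are polylogarithmic in $d/\varepsilon$, the total time is $K^2\operatorname{polylog}(d/\varepsilon)$.

We process the trials one at a time. Thus we store only the description of $\Psi$, the sketch, and lists of length $O(K+RB)$. The space is $K\operatorname{polylog}(d/\varepsilon)$. This establishes the resource bounds in Theorem 1.

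For Corollary 2, we use the fact that a polynomial of degree less than $n$ over a field can be evaluated at any $n$ points with $n\operatorname{polylog}(n)$ field operations [GG13, Chapters 8 and 10]. Evaluate each $h_t$ in batches of $6k$ points. Since $6k\le B$, a level now costs $R(K+B)\operatorname{polylog}(d/\varepsilon)$, and the total time is $K^{3/2}\operatorname{polylog}(d/\varepsilon)$. Each batch needs only $k\operatorname{polylog}(d/\varepsilon)$ space.

## 4. Top-Level Analysis of the Iteration

We need just one property of the random matrix. At a given level, count the collisions within a set $U$ of positions by

$$D(U)=\sum_{t=1}^R\big(|U|-|h_t(U)|\big).$$

**Lemma 3** (Collisions). *With probability at least 0.99, every level $k$ satisfies*

$$D(U)\le\lambda k\qquad\text{whenever }|U|\le6k. \tag{4.1}$$

Property (4.1) does not mention a signal. Once it holds, the rest of the argument is deterministic, so it applies to every signal and every residual. The next lemma says that few estimates are poor, however large the leading entries may be.

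**Lemma 4** (Estimation). *Suppose that level $k$ satisfies (4.1). Let $x\in\mathbb R^d$, let $H$ be a set of fewer than $4k$ positions, and put*

$$\eta=\frac{4\lambda}{kR}\,\big\|x|_{H^c}\big\|_1.$$

*Then the estimate (3.1) has $|y(i)-x(i)|>\eta$ at fewer than $k$ positions $i$.*

The last lemma says that keeping only the largest estimates does little harm. Recall that $\|x\|_*=\max\{\|x\|_1,\sqrt K\|x\|_2\}$.

**Lemma 5** (Pruning). *Let $k\le K$ and $\eta\ge0$, and let $E\subseteq G$ be sets of positions with $|G|\le5k$. Suppose that $x,y\in\mathbb R^d$ satisfy $|y(i)-x(i)|\le\eta$ for all $i\notin E$. Then*

$$\big\|(x-y_{5k})|_{E^c}\big\|_*\le\big\|x|_{G^c}\big\|_*+20\eta\sqrt{kK}.$$

### 4.1. The proof

Assume that (4.1) holds at every level. For an integer $s\ge1$, define

$$\tau_s(x)=\min_{|H|<s}\big\|x|_{H^c}\big\|_*.$$

In particular, $\tau_1(x)=\|x\|_*$. Write $\sigma=\|f-f_m\|_1$.

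*The initial residual.* Delete the $m+K<4K$ largest entries of $f$, or all of them if $d\le m+K$. What remains has $\ell_1$ norm at most $\sigma$. Each remaining entry has magnitude at most $\sigma/K$, because $K$ of the deleted entries belong to the tail and are at least as large. The squared $\ell_2$ norm of what remains is therefore at most $\sigma^2/K$. Hence

$$\tau_{4K}(f)\le\sigma. \tag{4.2}$$

*One round.* Let $x$ be the residual at the start of level $k$, and let $H$ attain the minimum $\tau=\tau_{4k}(x)$. Lemma 4 gives a set $E$ of fewer than $k$ positions outside which the estimation error is at most $4\lambda\tau/(kR)$. Apply Lemma 5 with $G=H\cup E$. The new residual $x-y_{5k}$ satisfies

$$\tau_k(x-y_{5k})\le\tau+\frac{80\lambda}{R}\sqrt{\frac Kk}\;\tau=\Big(1+\frac{80\lambda}{Q}\Big)\tau\le\Big(1+\frac1J\Big)\tau_{4k}(x). \tag{4.3}$$

*All rounds.* Apply (4.3) at each of the $J$ levels, starting from (4.2). The output $\widehat f$ satisfies

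$$\sqrt K\,\|f-\widehat f\|_2\le\tau_1(f-\widehat f)\le\Big(1+\frac1J\Big)^J\sigma\le\mathrm e\,\sigma.$$

Since $K\ge8m/\varepsilon^2$ and $\mathrm e<\sqrt8$, we obtain (1.1). Together with the counts in Sections 2.4 and 3, this proves Theorem 1 and Corollary 2. ∎

## References

[BGIKS08] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. In *Proc. 46th Allerton Conference*, 2008. arXiv:0804.4666.

[CCF02] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *Proc. ICALP*, 2002.

[GG13] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*, 3rd edition. Cambridge University Press, 2013.

[GLPS17] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss. For-all sparse recovery in near-optimal time. *ACM Trans. Algorithms*, 13(3), 2017. arXiv:1402.1726.

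[GSTV06] A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin. Algorithmic linear dimension reduction in the $\ell_1$ norm for sparse vectors. arXiv:cs/0608079, 2006.

[GSTV07] A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin. One sketch for all: Fast algorithms for compressed sensing. In *Proc. STOC*, 2007. Statement numbers refer to the preprint of November 20, 2006.

[LN18] Y. Li and V. Nakos. Deterministic heavy hitters with sublinear query time. In *Proc. APPROX/RANDOM*, 2018. arXiv:1712.01971.

[PS12] E. Porat and M. J. Strauss. Sublinear time, measurement-optimal, sparse recovery for all. In *Proc. SODA*, 2012. arXiv:1012.1886.

[RV06] M. Rudelson and R. Vershynin. Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements. In *Proc. 40th Conf. Information Sciences and Systems*, 2006.

## Appendix A. Collisions

*Proof of Lemma 3.* Fix a level $k$ and a set $U$ with $|U|\le6k$. The values $h_t(i)$, for $i\in U$ and $1\le t\le R$, are independent and uniform. Reveal them one at a time, and call a value a *repeat* if it has already occurred in the same trial. Then $D(U)$ is the number of repeats.

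There are at most $6kR$ values. Conditional on the past, each one is a repeat with probability at most $6k/B$. With $n=\lambda k$, a union bound over the locations of $n$ repeats gives

$$\mathbb P\{D(U)\ge n\}\le\binom{6kR}{n}\Big(\frac{6k}B\Big)^n\le\Big(\frac{36\,\mathrm e\,k^2R}{nB}\Big)^n=\Big(\frac{36\,\mathrm e}{8\lambda}\Big)^n\le2^{-n}=d^{-25k}.$$

There are at most $d^{6k}$ nonempty sets of size at most $6k$. The total failure probability is therefore at most $\sum_{k\ge1}d^{-19k}<0.01$. ∎

## Appendix B. Estimation

Fix a level $k$ and a signal $x$. The *noise* at position $i$ in trial $t$ is

$$\nu_t(i)=\sum\big\{|x(j)|:\ j\ne i,\ h_t(j)=h_t(i)\big\}.$$

The noise bounds the error of a trial, whether or not the bit tests find $i$.

**Lemma 6** (Bit Tests). *For every $t$ and $i$, we have $|y^t(i)-x(i)|\le\nu_t(i)$.*

*Proof.* If $i$ is the nominee of its bucket, then $y^t(i)-x(i)$ is the sum of the other entries in the bucket, and the bound follows.

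Otherwise $y^t(i)=0$, and we must show that $|x(i)|\le\nu_t(i)$. Suppose not. For each bit, the two measurements of the bucket have the form $x(i)+\alpha$ and $\beta$, where $|\alpha|+|\beta|\le\nu_t(i)<|x(i)|$. Thus $|x(i)+\alpha|>|\beta|$. Every test selects the corresponding bit of $i$, so $i$ is the nominee after all. ∎

*Proof of Lemma 4.* Suppose that $|y(i)-x(i)|>\eta$ on a set $S$ of $k$ positions. Call a pair $(t,i)$ with $i\in S$ *noisy* if $\nu_t(i)>\eta$. By Lemma 6 and the property of the median, each $i\in S$ is noisy in at least half of the trials. So there are at least $kR/2$ noisy pairs.

First we absorb the positions that collide too often. Start with $U=S\cup H$, which has fewer than $5k$ elements. While some $j\notin U$ satisfies $h_t(j)\in h_t(U)$ in more than $\lambda$ trials, add $j$ to $U$. Each addition raises $D(U)$ by more than $\lambda$, so $k$ additions would violate (4.1). The process therefore stops with $|U|<6k$, and then

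$$\text{each } j\notin U\text{ has }h_t(j)\in h_t(U)\text{ in at most }\lambda\text{ trials}. \tag{B.1}$$

Next, discard each noisy pair $(t,i)$ for which $i$ shares its bucket in trial $t$ with another member of $U$. A bucket holding $n\ge2$ members of $U$ contributes $n-1\ge n/2$ to $D(U)$. We thus discard at most $2D(U)\le2\lambda k\le kR/4$ pairs. The set $P$ of remaining noisy pairs has $|P|\ge kR/4$.

All the noise of a pair in $P$ comes from positions outside $U$. Two pairs of $P$ from the same trial occupy different buckets. By (B.1), each $j\notin U$ therefore contributes to at most $\lambda$ pairs of $P$. Since $H\subseteq U$,

$$\frac{kR}4\,\eta<\sum_{(t,i)\in P}\nu_t(i)\le\lambda\,\big\|x|_{U^c}\big\|_1\le\lambda\,\big\|x|_{H^c}\big\|_1=\frac{kR}4\,\eta.$$

The first inequality is strict even when $\eta=0$, so this is a contradiction. ∎

## Appendix C. Pruning

*Proof of Lemma 5.* Let $T$ index the $\min\{5k,d\}$ largest entries of $y$, so that $y_{5k}=y|_T$. Let $w$ equal $y$ on $G\cup T$ and $x$ elsewhere. The vector $\delta=(x-w)|_{E^c}$ has at most $10k$ nonzero entries, each of magnitude at most $\eta$. Since $k\le K$,

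$$\|\delta\|_*\le\max\big\{10k\eta,\ \sqrt{10kK}\,\eta\big\}\le10\eta\sqrt{kK}.$$

The vectors $w$ and $y$ agree on $G\cup T$, and $|G|\le|T|$. The choice of $T$ gives $\|w|_T\|_p\ge\|w|_G\|_p$, and hence $\|w|_{T^c}\|_p\le\|w|_{G^c}\|_p$, for $p=1,2$. Finally, $x-y_{5k}=(x-w)+w|_{T^c}$. Therefore

$$\big\|(x-y_{5k})|_{E^c}\big\|_*\le\|\delta\|_*+\big\|w|_{T^c}\big\|_*\le\|\delta\|_*+\big\|w|_{G^c}\big\|_*\le2\|\delta\|_*+\big\|x|_{G^c}\big\|_*,$$

where the last step uses $G^c\subseteq E^c$. ∎
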